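\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\med}{med}

\title{Globally Optimal Variance-Constrained Learning at the Minimax Rate\\ for Discounted and Average Reward MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical way to control risk in a Markov decision process is to maximize the expected reward under an upper bound $\alpha$ on its variance. Prashanth and Ghavamzadeh gave actor-critic algorithms for this nonconvex problem, with asymptotic guarantees of local optimality. We obtain global optimality with a finite-sample bound that is tight up to logarithmic factors, in both the discounted and the average reward setting. Let returns be normalized to $[0,1]$, and let $H$ be the effective horizon or the mixing time. From $\tO(|\X||\A|H(\alpha+\eps)/\eps^2)$ simulated transitions, our algorithm computes in polynomial time a policy whose mean is at least the constrained optimum minus $\eps$ and whose variance is at most $\alpha+\eps$. The bound holds for the whole range of $\alpha$ and $\eps$, and needs neither a Slater condition nor strong duality. One data set serves all $\alpha$, and it can be taken from a single irreducible trajectory. We also prove a matching lower bound.
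\end{abstract}

\section{Introduction}

The discounted and average reward criteria judge a policy in a Markov decision process (MDP) by an expectation alone. When fluctuations matter too, it is natural to solve
\begin{equation}\label{eq:problem}
V^*(\alpha)=\sup_\mu V(\mu)\qquad\text{subject to}\qquad\Lambda(\mu)\le\alpha,
\end{equation}
where $V$ is a mean and $\Lambda$ the corresponding variance \cite{Sobel,Filar}. This problem is not convex and does not obey the principle of optimality. Its finite-horizon version is NP-hard to solve exactly even when the model is known \cite{MT}.

Prashanth and Ghavamzadeh \cite{PG} studied \eqref{eq:problem} with an unknown model. Their main results give asymptotic convergence of actor-critic schemes to a local saddle point of the Lagrangian. They asked for finite-time bounds on the quality of the solution, and for a discounted algorithm that uses one trajectory. We determine the number of samples needed to reach the \emph{global} optimum, and address both questions.

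\paragraph{Discounted reward setting.}
Here $V$ and $\Lambda$ are the mean and variance of $(1-\gamma)\sum_t\gamma^tR_t$, the supremum is over all history-dependent randomized policies, and $H=1/(1-\gamma)$. With high probability we find a policy $\hat\mu$ with
\begin{equation}\label{eq:goal}
V(\hat\mu)\ge V^*(\alpha)-\eps,\quad\Lambda(\hat\mu)\le\alpha+\eps,\qquad\text{using}\quad
\tO\Big(|\X||\A|\,H\,\frac{\alpha+\eps}{\eps^2}\Big)\text{ samples}
\end{equation}
(Theorem~\ref{thm:disc}). There is no additional burn-in term. At $\alpha=1/4$ the constraint is void, and \eqref{eq:goal} is the risk-neutral minimax rate \cite{Azar,LWCC}. As the constraint tightens, the dependence on accuracy improves from $1/\eps^2$ to $1/\eps$. If the model has $\kappa$ anchor features, then $\kappa$ replaces $|\X||\A|$.

\paragraph{Average reward setting.}
Here $V$ is the average reward, $\Lambda$ the long-run variance, and $H$ a mixing parameter. The same bound holds (Theorem~\ref{thm:avg}). In both settings it is optimal up to logarithms for every $\alpha\in[0,1/4]$ (Theorem~\ref{thm:lower}).

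\paragraph{Proof of convergence.}
A critic learns, for many targets $y$, a policy that keeps the outcome close to $y$ in mean square. An actor then mixes two of these policies. Three ingredients give the sharp rate. First, a randomly rounded memory with $\tO(n)$ values is as accurate as $n$ independent rollouts, however long the horizon. Second, the error of our critic depends only on the variance of nearly optimal policies, and the size of the memory enters its sample cost additively. Third, a pigeonhole argument over penalty levels replaces that variance by $\alpha$.

\begin{remark}[The Lagrangian can miss the optimum]\label{rem:gap}
Take one state and the average reward criterion. One action pays $0$, and the other pays $0$ or $1$ with equal probability. Then $V$ ranges over $[0,1/2]$ and $\Lambda=V(1-V)$, so $V^*(3/16)=1/4$. The Lagrangian $-V+\lambda(\Lambda-3/16)$ is strictly concave in $V$ for $\lambda>0$ and strictly decreasing for $\lambda=0$. Its local minimizers therefore have $V=0$, which is suboptimal, or $V=1/2$, which is infeasible. So \eqref{eq:goal} cannot be obtained just by converging faster to minimizers of this Lagrangian.
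\end{remark}

\begin{remark}[Scope]
Our critic is a form of value iteration and our actor solves linear programs. We make no new claim about the gradient recursions of \cite{PG}. Those allow arbitrary linear critic features, whereas our features must represent the model exactly, as tabular features always do. Exact feasibility is obtained by running our method at level $\alpha-\eps$, if that level is feasible, and comparing with $V^*(\alpha-\eps)$.
\end{remark}

\paragraph{Closely related works.}
\textbf{(1)} Sangadi et al.\ \cite{SPJ} prove a rate of order $T^{-1/4}$ in the number of actor steps for a variant of \cite{PG}, towards a stationary point of the Lagrangian. Zhong et al.\ \cite{Zhong} obtain a rate $T^{-1/2}$ for a neural actor-critic on the Lagrangian reformulation of the average reward problem. By Remark~\ref{rem:gap}, that reformulation need not recover the solution of \eqref{eq:problem}.

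\textbf{(2)} For known models, Mannor and Tsitsiklis \cite{MT} approximate the finite-horizon mean-variance frontier, with a tolerance in both coordinates as in \eqref{eq:goal}. Xia and Ma \cite{XM} solve the penalized average reward problem globally through a ``pseudo mean''. Our targets and the actor's search over the mean follow these ideas.

\textbf{(3)} Global learning guarantees for unconstrained static risk measures, including mean minus a multiple of variance, are given by Wang et al.\ \cite{WLKS} and Ch\'avez and Li \cite{CL}. They treat time-inhomogeneous finite-horizon models. Applied to a truncated discounted model, their rates amount to $\tO(|\X||\A|H^2/\eps^2)$ transitions in our normalization. The bound \eqref{eq:goal} is smaller by a factor $H/(\alpha+\eps)$ and handles the constraint. The minimax results for constrained MDPs \cite{VYS,WLY} concern constraints that are linear in the occupation measure, which variance is not.

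\textbf{(4)} We use several established tools: state augmentation \cite{BO,MT} with telescoped rewards as in \cite{CL}, recentering over epochs \cite{Sidford,Wainwright}, leave-one-out decoupling \cite{AKY}, total variance \cite{Sobel,Azar}, medians of means \cite{NY}, anchor features \cite{YW}, shared rollouts \cite{NJ}, and the reduction of average reward to discounting \cite{JS,WBG,ZC}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:disc}--\ref{sec:discalg} treat the discounted setting and its algorithm, and Sections~\ref{sec:avg}--\ref{sec:avgalg} do the same for average reward. The upper bounds are proved in Sections~\ref{sec:discproof}--\ref{sec:avgproof} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

The MDP has finite state and action sets $\X,\A$ and initial state $x^0$. For each $(x,a)$, the reward and next state $(R,x')\in[0,1]\times\X$ have an unknown joint law $P(\cdot|x,a)$. A simulator returns independent samples from these laws. We write $C$ for universal constants that may change from line to line, and $\tO$ hides polylogarithmic factors.

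\medskip\noindent\textbf{(A1)} \emph{There are $\kappa$ known state-action pairs (anchors), with laws $P_1,\dots,P_\kappa$, and known features $w_i(x,a)\ge0$, such that $P(\cdot|x,a)=\sum_iw_i(x,a)P_i$.}

\medskip\noindent\textbf{(A2)} \emph{(Average reward only.) There is a known $H\ge1$ such that each stationary policy $\mu$, with transition matrix $P_\mu$, has a stationary distribution $d^\mu$ satisfying $\|\sum_{t<T}(P_\mu^t(x,\cdot)-d^\mu)\|_1\le H$ for all $x$ and $T$.}

\medskip
Every MDP satisfies (A1) with $\kappa=|\X||\A|$. If all stationary policies have mixing time at most $t_{\rm mix}$, then (A2) holds with $H=4t_{\rm mix}$. Irreducibility of all stationary policies already gives some finite $H$. Indeed, the sum is a row of $(I-P_\mu^T)(I-P_\mu+\mathbf 1d^\mu)^{-1}$, and the inverse is continuous in $\mu$.

In either setting a policy has an \emph{outcome} $D^\mu\in[0,1]$, with mean $V(\mu)$ and variance $\Lambda(\mu)$. Put
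\[
U^\mu(y)=\E(D^\mu-y)^2=\Lambda(\mu)+(V(\mu)-y)^2,\qquad
\reg^\mu(y)=U^\mu(y)-\inf_{\mu'}U^{\mu'}(y).
\]
A \emph{mixture} draws a policy at time zero and follows it thereafter. Both $V$ and $U(y)$ are affine under mixtures. With $\phi_y(v)=2yv-v^2$ we have $\E\phi_y(D^\mu)=y^2-U^\mu(y)$. On $[0,1]$, both $|\phi_y|$ and $|\phi_y'|$ are at most $2(1+|y|)$.

Fix an integer $n\ge4$ and $\delta\in(0,1)$, and set
\[
L=\lceil\log_2(4n/\delta)\rceil,\qquad\eps_n(\alpha)=L\sqrt{\alpha/n}+L^2/n,\qquad B=5n^2.
\]
Let $\Y$ consist of the points $\pm((1+1/n)^j-1)$, $j=0,1,\dots$, up to the first value $y_{\max}\ge n^2$. Then $y_{\max}\le2n^2$ and $|\Y|=O(n\log n)$. A cell of $\Y$ containing $v$ has length at most $(1+|v|)/n$. The \emph{targets} are the points of $\Y\cap[0,n]$.

\paragraph{Auxiliary MDPs.}
An auxiliary MDP has states $s=(x,z)$, where the memory $z$ lies in a set $\Z$ of size $J$. After $(R,x')$ is drawn, the memory moves according to a known kernel $M(z'|z,R)$. The discount factor is $\beta=1-1/h$, and the reward $g(z,R)$ is a known function with $|g|\le B/h$.

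For a function $f$ of the state, $f'$ denotes $f(s')$. In one-step expressions, $\E$, $\Var$ and the standard deviation $\sd$ are conditional on $(s,a)$. For a function $\xi(s,a)$, write $\langle\xi\rangle^\mu_s=\E^\mu_s\sum_t\beta^t\xi(s_t,a_t)$. Telescoping gives
\begin{equation}\label{eq:tel}
\langle f-\beta\E f'\rangle^\mu_s=f(s).
\end{equation}
Let $F^\mu$ be the value of a possibly history-dependent policy, and $F$ the optimal value. Define
\begin{align*}
\Delta(s,a)&=F(s)-\E[g+\beta F']\ge0,&G^\mu(s)&=\langle\Delta\rangle^\mu_s=F(s)-F^\mu(s),\\
\sigma(s,a)&=\sd(g+\beta F')\le B,&S^\mu(s)&=\E^\mu_s\sum_t\beta^{2t}\sigma(s_t,a_t)^2.
\end{align*}

\section{Discounted Reward Setting}\label{sec:disc}

Let $\gamma\in(0,1)$, $H=1/(1-\gamma)$ and $D^\mu=(1-\gamma)\sum_t\gamma^tR_t$, starting from $x^0$. All history-dependent randomized policies are admissible. Our auxiliary MDP comes from the identity
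\[
\phi_y\big((1-\gamma)R+\gamma v\big)=\phi_y\big((1-\gamma)R\big)+\gamma^2\phi_{\tilde y}(v),\qquad\tilde y=\frac{y-(1-\gamma)R}{\gamma}.
\]
Take $\Z=\Y\cup\{\partial\}$, $\beta=\gamma^2$ (so $h\le H$) and $g(y,R)=\phi_y((1-\gamma)R)$. If $|\tilde y|\le y_{\max}$, the next memory is an endpoint of the cell containing $\tilde y$, drawn so that its mean is $\tilde y$. Otherwise it is $\partial$, which is absorbing and has $g=0$.

Once the initial memory is fixed, an auxiliary policy is a policy of the original MDP, because the agent can simulate the memory. Conversely, an original policy is an auxiliary policy that ignores the memory.

\begin{lemma}\label{lem:disc}
Let $b=n$. For every target $y$, $m\in[0,1]$ and policy $\mu$, the following hold at the initial state $(x^0,y)$, with $c=1+y$:
\begin{align}
|F^\mu-y^2+U^\mu(y)|&\le Cc\big(\sqrt{LU^\mu(m)/n}+L/n\big),\label{eq:P1}\\
S^\mu/b&\le(C/n)\big(c^2U^\mu(m)+c^2/n+cG^\mu\big).\label{eq:P2}
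\end{align}
\end{lemma}

\begin{proof}
At first allow any initial state $(x,y)$ with $y\in\Y$, and put $c=1+|y|$. Let $\zeta$ be the time at which the memory reaches $\partial$. Let $\xi_t=y_{t+1}-\tilde y_t$ if $t+1<\zeta$, and $\xi_t=0$ otherwise. Put
\[
\rho_t=(1-\gamma)\gamma^tR_t,\qquad A_t=\sum_{j<t}\rho_j\le1-\gamma^t,\qquad N_t=\sum_{j<t}\gamma^{j+1}\xi_j.
\]
Then $N_t$ is a martingale. For $t<\zeta$ we have $\gamma^ty_t=y-A_t+N_t$, and hence
\begin{equation}\label{eq:ysize}
\gamma^t(1+|y_t|)\le c+|N_t|.
\end{equation}

\emph{Rounding noise.} The variance of a rounding is at most the cell length times the distance to the grid. Since $y_t$ is a grid point, this is at most $(1+|\tilde y_t|)|\tilde y_t-y_t|/n\le(1+|y_t|)^2/(\gamma^2nH)$. By \eqref{eq:ysize}, $\E N_{t+1}^2-\E N_t^2\le2(c^2+\E N_t^2)/(nH)$. Therefore
\begin{equation}\label{eq:noise}
\|N_t\|_2\le c\sqrt{2t/(nH)}\,e^{t/(nH)}.
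\end{equation}
Let $N^*=(1-\gamma)\sum_t\gamma^t\max_{j\le t}|N_j|$. It dominates both $\sup_t\gamma^t|N_t|$ and $\sum_t|N_t|\rho_t$. Doob's inequality, \eqref{eq:noise} and $n\ge4$ give $\|N^*\|_2\le Cc/\sqrt n$.

The auxiliary return is
\begin{equation}\label{eq:Y}
Y=\sum_{t<\zeta}\big(2(y-A_t+N_t)\rho_t-\rho_t^2\big)=\phi_y(A_\zeta)+2\sum_{t<\zeta}N_t\rho_t.
\end{equation}
In particular,
\begin{equation}\label{eq:Fsize}
|F^\mu(x,y)|\le C(1+|y|)\qquad\text{for all }\mu,\ x\text{ and }y\in\Y.
\end{equation}

\emph{Truncation.} Now start at $(x^0,y)$ with $y$ a target. Let $T=\lceil2H\log n\rceil$ and $\tau=\min(\zeta,T)$. If $\zeta\le T$, then $\gamma^\zeta n^2\le\gamma^\zeta|\tilde y_{\zeta-1}|\le c+|N_T|$. So in all cases
\[
0\le D^\mu-A_\zeta\le D^\mu-A_\tau\le\gamma^\tau\le(1+c+|N_T|)/n^2,
\]
and the right side has $L^2$ norm at most $C/n$.

\emph{Proof of \eqref{eq:P1}.} Replacing $A_\zeta$ by $D^\mu$ in \eqref{eq:Y} changes the mean by at most $Cc/n$. By \eqref{eq:noise}, so does dropping the terms with $t\ge T$. Summation by parts gives
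\[
\sum_{t<\tau}N_t\rho_t=\sum_{j<T}\gamma^{j+1}\xi_j(A_\tau-A_{j+1}).
\]
Since $A_{j+1}$ is known before the $j$th rounding, this sum has mean $\E[N_TA_\tau]=\E[N_T(A_\tau-m)]$. By Cauchy--Schwarz its absolute value is at most $Cc\sqrt{L/n}\,(\sqrt{U^\mu(m)}+1/n)$.

\emph{Proof of \eqref{eq:P2}.} Let $\Gamma=\sum_t\beta^t\Delta(s_t,a_t)$. Then $Y+\Gamma-F(s_0)$ is a sum of martingale differences with conditional variances $\beta^{2t}\sigma(s_t,a_t)^2$. Hence, by \eqref{eq:Y},
\[
S^\mu=\Var(Y+\Gamma)\le2\E(Y-\phi_y(m))^2+2\E\Gamma^2\le Cc^2\big(U^\mu(m)+1/n\big)+2\E\Gamma^2.
\]
Given the history through $a_t$, the tail $\sum_{j\ge t}\beta^j\Delta(s_j,a_j)$ has mean $\beta^t$ times the suboptimality of the continuation policy. This vanishes at $\partial$. Otherwise, by \eqref{eq:Fsize} and \eqref{eq:ysize}, it is at most $C\gamma^t(c+|N_t|)\le C(c+N^*)$. Expanding the square,
\[
\E\Gamma^2\le C\,\E[\Gamma(c+N^*)]\le CcG^\mu+\tfrac12\E\Gamma^2+Cc^2/n.
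\]
As $\Gamma$ is bounded, we may rearrange, and \eqref{eq:P2} follows.
\end{proof}

\section{Discounted Reward Algorithm}\label{sec:discalg}

\subsection{Algorithm Structure}

\begin{enumerate}
\item Run the critic on the auxiliary MDP of Section~\ref{sec:disc} with $b=n$. Let $\mu_y$ be the resulting policy started with memory $y$.
\item Estimate the moments of $\mu_y$ for every target $y$, using $n$ shared rollouts.
\item Given $\alpha$, let the actor select a mixture of the $\mu_y$.
\end{enumerate}
Only the last stage uses $\alpha$, and it draws no samples.

\subsection{Median-of-Means Critic}

The critic takes any auxiliary MDP and an integer $b\ge1$. Its parameters are
\begin{gather*}
K=\lceil\log_2(nB)\rceil,\qquad\nu=\frac1{128hn},\qquad\bar B=(4h)^KB,\qquad L_0=3+\log(1+nhB),\\
n_0=\lceil1120^2hL_0\rceil,\qquad\ell=\Big\lceil8\log\frac{20K\kappa Jh\bar B}{\nu\delta}\Big\rceil.
\end{gather*}
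Set $F_0=0$. In epoch $k=1,\dots,K$, draw two fresh batches at each anchor $i$. The first has $\ell$ blocks of $bn_0$ samples, and the second has $J\ell$ blocks of $n_0$ samples. For a function of $(R,x')$, let $\med_i$ and $\med_i'$ be the lower median of its block averages in the first and second batch. With $f^z(R,x')=\sum_{z'}M(z'|z,R)f(x',z')$, define
\[
(Q_kf)(x,z,a)=\sum_iw_i(x,a)\Big(\med_i\big[g(z,\cdot)+\beta F_{k-1}^z\big]+\beta\med_i'\big[(f-F_{k-1})^z\big]\Big),
\]
and $T_kf=\max_aQ_kf$. Medians are $1$-Lipschitz in the supremum norm, so $T_k$ is a $\beta$-contraction.

Apply $T_k$ to $F_{k-1}$ a total of $\lceil h\log(2\bar B/\nu)\rceil$ times, call the result $f_k$, and set $F_k=T_kf_k$. After the last epoch, return a deterministic policy $\hat\pi$ that is greedy for $Q_Kf_K$. The critic uses $K\ell(b+J)n_0=\tO((b+J)h)$ samples per anchor.

\subsection{Rollouts and Actor}

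Draw $n$ fresh tables, each with $\lceil H\log n\rceil$ samples per anchor. From each table, simulate every $\mu_y$ for that many steps: at step $t$, choose an anchor with probabilities $w_i(x_t,a_t)$ and read its $t$th entry. For each fixed $y$ this gives $n$ independent truncated outcomes, with truncation error at most $1/n$. Let $\hat V_y$ be their average, and $\hat U_y(m)$ their average squared distance from $m$.

The actor returns the mixture $\hat\mu_\alpha$ whose weights $p$ solve
\begin{equation}\label{eq:actor}
\max_{m\in\{0,1/n,\dots,1\}}\ \max_p\ \sum_yp_y\hat V_y\qquad\text{subject to}\qquad\sum_yp_y\hat U_y(m)\le\alpha+C_0\eps_n(\alpha).
\end{equation}
Here $C_0$ is a sufficiently large universal constant. If \eqref{eq:actor} is infeasible, any $\mu_y$ is returned. For each $m$ this is a linear program over the simplex with one further constraint, so $p$ can be taken to have at most two nonzero entries.

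\section{Average Reward Setting}\label{sec:avg}

The admissible policies are now the stationary randomized policies and their mixtures. The outcome $D^\mu$ is the one-step reward in steady state, so that
\[
V(\mu)=\lim_T\frac1T\E\sum_{t<T}R_t,\qquad\Lambda(\mu)=\lim_T\frac1T\E\sum_{t<T}\big(R_t-V(\mu)\big)^2.
\]
For each target $y$ we use a separate auxiliary MDP with no memory ($J=1$), with $h=nH$ and $g=\phi_y(R)/h$.

\begin{lemma}\label{lem:avg}
Assume (A2), and let $b=1$, $c=1+y$ and $m\in[0,1]$. At $x^0$, \eqref{eq:P1} holds for every stationary $\mu$. For every deterministic stationary $\mu$, \eqref{eq:P2} holds with $S^\mu$ replaced by the larger quantity $\langle\sigma^2\rangle^\mu_{x^0}$.
\end{lemma}

\begin{proof}
Summation by parts in (A2) gives, for any function $\xi$ on $\X$,
\begin{equation}\label{eq:abel}
\big|h^{-1}\langle\xi\rangle^\mu_x-d^\mu\xi\big|\le\|\xi\|_\infty/n.
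\end{equation}
Thus $W=F^\mu-\E\phi_y(D^\mu)$ satisfies $\|W\|_\infty\le2c/n$, which proves \eqref{eq:P1}. Applying this to an optimal policy as well shows that $G_0=G^\mu-\min_xG^\mu(x)$ lies in $[0,8c/n]$.

Now let $\mu$ be deterministic. Along $\mu$ we have $\sigma^2\le2\Var(\beta G_0')+2\Var(g+\beta W')$. For the first term, $\beta\E G_0'\ge(G_0-\Delta)_+$, so
\[
\Var(\beta G_0')\le\beta\E G_0'^2-G_0^2+2G_0\Delta.
\]
By \eqref{eq:tel}, its discounted sum is at most $16cG^\mu(x^0)/n$.

For the second term, let $f=\phi_y(R)-\E\phi_y(D^\mu)$, so that $|f|\le2c$ and $W=\E[f/h+\beta W']$. Then
\[
\Var(g+\beta W')\le\beta\E W'^2-W^2+\xi/h,\qquad\text{where }\xi=\E\big[f^2/h+2|fW'|\big]\le12c^2/n.
\]
Let $\|\cdot\|$ denote the $L^2$ norm in steady state. By \eqref{eq:tel} and \eqref{eq:abel}, the discounted sum of this term is at most
\[
\|f\|^2/h+2\|f\|\|W\|+12c^2/n^2.
\]
Since $\|f\|^2\le4c^2U^\mu(m)$, it remains to show that $\|W\|\le18\|f\|/n$.

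The operator $P_\mu$ is nonexpansive in $\|\cdot\|$. The equation for $W$ therefore gives $d^\mu W=0$, $\|W\|\le\|f\|$ and $\|W-P_\mu W\|\le2\|f\|/h$. Let $T=\lceil8H\rceil$ and $\bar P=T^{-1}\sum_{t<T}P_\mu^t$. Then $\|W-\bar PW\|\le T\|f\|/h\le9\|f\|/n$. The rows of $\bar P-\mathbf 1d^\mu$ have $\ell_1$ norm at most $1/8$, so Cauchy--Schwarz gives $(\bar PW)^2\le\frac18(\bar P(W^2)+\|W\|^2)$. Integrating yields $\|\bar PW\|\le\|W\|/2$, and the claim follows.
\end{proof}

\section{Average Reward Algorithm}\label{sec:avgalg}

For each target $y$, run the critic on the auxiliary MDP of Section~\ref{sec:avg}, with $b=1$ and with $\delta/|\Y|$ in place of $\delta$. All these runs share the same samples. Each returns a deterministic stationary policy $\mu_y$.

A rollout now records the reward at a random time, namely the sum of $\lceil\log_2n\rceil$ independent uniform elements of $\{0,\dots,\lceil2H\rceil-1\}$. Let $\bar P$ be the transition matrix over one such uniform time. By (A2), $\|\bar P^j-\mathbf 1d^\mu\|_\infty=\|(\bar P-\mathbf 1d^\mu)^j\|_\infty\le2^{-j}$. So the recorded reward is within $1/n$ of $D^\mu$ in total variation, and tables of length $O(H\log n)$ suffice. The actor is again \eqref{eq:actor}.

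\section{Convergence Analysis of the Discounted Reward Algorithm}\label{sec:discproof}

\begin{theorem}\label{thm:disc}
Assume (A1). The algorithm of Section~\ref{sec:discalg} draws $nH\,\mathrm{polylog}(nH\kappa/\delta)$ samples per anchor. Its number of arithmetic operations is polynomial in $|\X|,|\A|,H,n$ and $\log(1/\delta)$. With probability at least $1-\delta$, simultaneously for all $\alpha\in[0,1]$ for which \eqref{eq:problem} is feasible,
\[
V(\hat\mu_\alpha)\ge V^*(\alpha)-C\eps_n(\alpha),\qquad\Lambda(\hat\mu_\alpha)\le\alpha+C\eps_n(\alpha).
\]
In particular, any accuracy $\eps\in(0,1)$ is reached with $\tO(\kappa H(\alpha+\eps)/\eps^2)$ samples in total.
\end{theorem}

The sample and operation counts follow from the description of the algorithm, since $b+J=O(n\log n)$ and $h\le H$. For the error bounds we may assume $L^2\le n$, as they are otherwise trivial. There are four steps. We bound the critic's error, translate it to the original MDP, exhibit a good mixture, and show that the actor finds one.

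\subsection*{Step 1: Critic's Convergence}

\begin{proposition}\label{prop:critic}
In any auxiliary MDP satisfying (A1), with probability at least $1-\delta/2$, for all states $s$ and all $\theta>0$,
\[
G^{\hat\pi}(s)\le\frac1n+\frac1\theta+\sup_\mu\Big\{\frac\theta bS^\mu(s)-G^\mu(s)\Big\}.
\]
\end{proposition}

A supremum-norm analysis would charge the critic for high-variance states that good policies avoid. We instead measure errors on a state-dependent scale $\psi\ge0$, defined by
\begin{equation}\label{eq:psi}
\psi(s)=\max_a\Big\{\sqrt{\beta^2\E\psi'^2+\sigma(s,a)^2/b}-\Delta(s,a)\Big\}.
\end{equation}
The right side is a $\beta$-contraction by Minkowski's inequality. It is nonnegative because some action has $\Delta=0$. So $\psi$ exists, and $\psi\le hB$. For $u\ge1/n$ define the norm
\[
\|\xi\|_u=\sup_{s,\mu}\frac{\langle|\xi|\rangle^\mu_s}{\psi(s)+u+G^\mu(s)}.
\]
We have $\|\Delta\|_u\le1$ and $\|\xi\|_u\le h\|\xi\|_\infty/u$. For $v\le u$ we also have $\|\xi\|_u\le\|\xi\|_v\le(u/v)\|\xi\|_u$.

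\begin{lemma}\label{lem:weighted}
Let $u\ge1/n$. Then $\|\sigma/\sqrt b\|_u\le2\sqrt{hL_0}$. Moreover, if $|f|\le\psi+u$ and $\|(\beta\E f'-f)_+\|_u\le2$, then $\|\sd(\beta f')\|_u\le11\sqrt{hL_0}$.
\end{lemma}

\begin{proof}
Put $p=\psi+u$, $q=p+\Delta$ and $\bar p=\beta\E p'$. By \eqref{eq:psi} and Minkowski's inequality, $q^2\ge\beta^2\E p'^2+\sigma^2/b$. Hence $q\ge\bar p$ and
\begin{equation}\label{eq:varp}
\Var(\beta p')+\sigma^2/b\le q^2-\bar p^2\le2q(q-\bar p).
\end{equation}
Fix $s$ and $\mu$, drop them from the brackets, and let $\Theta=p(s)+G^\mu(s)$. By \eqref{eq:tel}, $\langle q-\bar p\rangle=\Theta$. The same telescoping, stopped at time $t$, gives $\beta^t\E p(s_t)\le\Theta$. Use this for $t<\lceil h\log(\|p\|_\infty/u)\rceil$ and use $p\le\|p\|_\infty$ afterwards. The result is $\langle q\rangle\le hL_0\Theta$. Cauchy--Schwarz and \eqref{eq:varp} now give the first claim.

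For the second, let $r=\beta\E f'-f$. By \eqref{eq:tel}, $\langle|r|\rangle=2\langle r_+\rangle+f(s)\le5\Theta$. Let $\omega=f/p\in[-1,1]$, evaluated at the current state, and let $X=f'-\omega p'$. Expanding the square,
\[
v:=\beta\E\frac{X^2}{p'}=\Big(\beta\E\frac{f'^2}{p'}-\frac{f^2}p\Big)-2\omega r+\omega^2(\bar p-p).
\]
The first term has nonpositive discounted sum by \eqref{eq:tel}, and $\bar p-p\le\Delta$. So $\langle v\rangle\le11\Theta$.

On the event $\beta p'\le2\bar p$ we have $\beta^2X^2\le2q\,\beta X^2/p'$. Off this event, $|\beta X|\le2\beta p'\le4(\beta p'-\bar p)$. Hence $\beta^2\E X^2\le2qv+16\Var(\beta p')$. With \eqref{eq:varp},
\[
\Var(\beta f')\le2\beta^2\E X^2+2\Var(\beta p')\le q\big(4v+68(q-\bar p)\big).
\]
Cauchy--Schwarz gives $\langle\sd(\beta f')\rangle\le\sqrt{112hL_0}\,\Theta$.
\end{proof}

Let $E_k=F_k-F$, and let $e_k=Q_kf_k-\E[g+\beta F_k']$ be the one-step error in epoch $k$.

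\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, for all $k$ and $(s,a)$,
\begin{equation}\label{eq:ek}
|e_k|\le\frac2{\sqrt{n_0}}\Big(\frac\sigma{\sqrt b}+2\sd(\beta E_{k-1}')+\sd(\beta E_k')\Big)+8\nu.
\end{equation}
\end{lemma}

\begin{proof}
Consider a function that is independent of a batch of $\ell'$ blocks of size $n'$. By Chebyshev's inequality, each block average is within $2\sd/\sqrt{n'}$ of the mean with probability at least $3/4$. By Hoeffding's inequality, the median is within this distance except with probability $e^{-\ell'/8}$.

We have $\|T_kF_{k-1}-F_{k-1}\|_\infty\le B/h+2\|F_{k-1}\|_\infty$. By induction, the iterates in epoch $k$ and the fixed point $f^*$ of $T_k$ are bounded by $(4h)^kB\le\bar B$. So $f_k$ and $F_k$ are within $\nu$ of $f^*$.

Condition on the earlier epochs. For an anchor $i$ and $v\in[-2\bar B,2\bar B]^\Z$, replace the term $\med_i'[\cdots]$ in $T_k$ by the number $v(z)$, and let $f^{i,v}$ be the resulting fixed point. It is independent of the second batch at $i$. It is $h$-Lipschitz in $v$, and it equals $f^*$ when $v(z)=\med_i'[(f^*-F_{k-1})^z]$. Take a $(\nu/h)$-net of the cube with at most $(5h\bar B/\nu)^J$ points.

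Apply the median bound to $g(z,\cdot)+\beta F_{k-1}^z$ in the first batch, and to $(f^{i,v}-F_{k-1})^z$ in the second. Do so for all $k,i,z$ and all $v$ in the net. The total failure probability is at most
\[
K\kappa J\Big(e^{-\ell/8}+(5h\bar B/\nu)^Je^{-J\ell/8}\Big)\le\delta/2.
\]
For each $i$, some net function $f^{i,v}$ is within $2\nu$ of both $f_k$ and $F_k$. Therefore
\[
\big|\med_i'[(f_k-F_{k-1})^z]-\E_{P_i}(F_k-F_{k-1})^z\big|\le\frac2{\sqrt{n_0}}\sd_{P_i}\big((F_k-F_{k-1})^z\big)+8\nu.
\]
Average the bounds for both batches with weights $w_i(x,a)$. By Jensen's inequality and the law of total variance, an average of standard deviations under the $P_i$ is at most the standard deviation under the full transition from $(s,a)$. Thus
\[
|e_k|\le\frac{2\sd(g+\beta F_{k-1}')}{\sqrt{bn_0}}+\frac{2\sd(\beta(F_k'-F_{k-1}'))}{\sqrt{n_0}}+8\nu.
\]
The triangle inequality for $\sd$ gives \eqref{eq:ek}.
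\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critic}]
Work on the event of Lemma~\ref{lem:conc}. Let $u_0=B$, and for $k\ge1$ let $u_k$ be the least $u\ge1/n$ with $\|e_k\|_u\le1/4$. For $k\ge1$,
\[
E_k(s)=\max_a\{e_k-\Delta+\beta\E E_k'\},
\]
and the maximizers are the actions greedy for $Q_kf_k$. Hence $E_k(s)=\sup_\mu\langle e_k-\Delta\rangle^\mu_s$. Let $u\ge u_k$. The definition of the norm gives $E_k\le(\psi+u)/4$, and an optimal policy gives $E_k\ge-(\psi+u)/4$. Also $\beta\E E_k'-E_k\le\Delta+|e_k|$. So Lemma~\ref{lem:weighted} applies to $E_k$ whenever $u\ge u_k$. The same is true for $k=0$, because $|E_0|\le B$ and $\beta\E E_0'-E_0\le\Delta+B/h$.

Take $u=\max(u_{k-1},u_k)$. By \eqref{eq:ek} and Lemma~\ref{lem:weighted},
\[
\|e_k\|_u\le70\sqrt{hL_0/n_0}+8\nu hn\le1/8.
\]
It follows that $u_k\le\max(u/2,1/n)$, which forces $u_k\le\max(u_{k-1}/2,1/n)$. Thus $u_K=1/n$. With $p=\psi+1/n$, the greedy policy satisfies
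\[
-p/4\le E_K=\langle e_K-\Delta\rangle^{\hat\pi}\le p/4-\tfrac34G^{\hat\pi},
\]
and so $G^{\hat\pi}\le\frac23(\psi+1/n)$.

It remains to bound $\psi_0=\psi(s)$ when $\psi_0>1/\theta$. Let $\tau$ be the first time at which $\beta^t\psi(s_t)\le\psi_0/2$. This is a bounded stopping time. Let $\mu$ play maximizers of \eqref{eq:psi} before $\tau$ and optimal actions from then on. Before $\tau$ we have $\psi^2+2\psi\Delta\le\beta^2\E\psi'^2+\sigma^2/b$. Multiply by $\beta^{2t}$, sum over $t<\tau$, and take expectations:
\[
\psi_0^2+\psi_0G^\mu(s)\le\psi_0^2/4+S^\mu(s)/b.
\]
Dividing by $\psi_0$ gives $\frac34\psi_0\le\theta S^\mu(s)/b-G^\mu(s)$. The supremum in the proposition is nonnegative, so the stated bound holds whether or not $\psi_0>1/\theta$.
\end{proof}

\subsection*{Step 2: Accuracy at Each Target}

\begin{lemma}\label{lem:target}
On the event of Proposition~\ref{prop:critic}, for all targets $y$, $m\in[0,1]$ and $\eta\in(0,1]$, with $c=1+y$,
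\[
\reg^{\mu_y}(y)\le\sup_\mu\big\{c\eta U^\mu(m)-\reg^\mu(y)\big\}+\frac{C_1cL}{\eta n},
\]
where $C_1$ is a universal constant.
\end{lemma}

\begin{proof}
Call the right side $\Theta$, and abbreviate $\reg^\mu=\reg^\mu(y)$. The supremum is nonnegative. Let $F^\circ=y^2-\inf_\mu U^\mu(y)$. For large $C_1$, \eqref{eq:P1} and the arithmetic-geometric mean inequality give
\[
|F^\mu-F^\circ+\reg^\mu|\le\frac1{16}\Big(c\eta U^\mu(m)+\frac{C_1cL}{\eta n}\Big)\le\frac{\Theta+\reg^\mu}{16}.
\]
Optimizing over $\mu$ shows that $|F-F^\circ|\le\Theta/16$. Hence
\begin{equation}\label{eq:Greg}
G^\mu\ge\tfrac{15}{16}\reg^\mu-\Theta/8.
\end{equation}
Take $\theta=n\eta/(16Cc)$, with $C$ the constant of \eqref{eq:P2}. Then $\theta S^\mu/b\le(\Theta+\reg^\mu+G^\mu)/16$, and \eqref{eq:Greg} gives $\theta S^\mu/b-G^\mu\le3\Theta/16$. For large $C_1$ we also have $1/n+1/\theta\le\Theta/16$. Proposition~\ref{prop:critic} yields $G^{\mu_y}\le\Theta/4$. Applying \eqref{eq:Greg} to $\mu_y$ finishes the proof.
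\end{proof}

\subsection*{Step 3: A Globally Near-Optimal Mixture}

\begin{lemma}\label{lem:mix}
On the same event, let $\mu^\circ$ be any policy with $\Lambda(\mu^\circ)\le\alpha\le1$, and let $m=V(\mu^\circ)$. Some mixture $\bar\mu$ of the $\mu_y$ satisfies $V(\bar\mu)\ge m-C\eps_n(\alpha)$ and $U^{\bar\mu}(m)\le\alpha+C\eps_n(\alpha)$.
\end{lemma}

\begin{proof}
Let $\eta=\min\{1/L,(\alpha n)^{-1/2}\}\in[1/n,1/L]$, and fix $\lambda\in[0,1]$. For $j=0,\dots,L$, put $\lambda_j=\lambda+j\eta\le2$ and
\[
\La_j(\mu)=(1-\lambda)(m-V(\mu))+\lambda_jU^\mu(m)-\lambda\alpha,\qquad\La_j^*=\inf_\mu\La_j(\mu).
\]
The function $\La_0$ is affine in $\lambda$ and affine under mixtures. By von Neumann's minimax theorem, it suffices to find for each $\lambda$ a target $y$ with $\La_0(\mu_y)\le C\eps_n(\alpha)$.

We have $-1\le\La_j^*\le\La_j(\mu^\circ)\le L\eta\alpha$. So the numbers $v_j=L\eta\alpha+1/n-\La_j^*$ lie in $[1/n,3]$. Since $2^L>3n$, some $j\ge1$ has $v_{j-1}\le2v_j$. For this $j$,
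\begin{equation}\label{eq:pigeon}
2\La_j^*-\La_{j-1}^*\le L\eta\alpha+1/n.
\end{equation}

Let $y^*=m+(1-\lambda)/(2\lambda_j)\in[0,n]$. Then $\La_j(\mu)-\lambda_jU^\mu(y^*)$ does not depend on $\mu$. Let $y$ be the largest target not exceeding $y^*$. We have $\lambda_j(1+y)\le5$ and $y^*-y\le(1+y)/n$. Since $U^\mu(y)-U^\mu(y^*)$ is a constant plus $2(y^*-y)V(\mu)$,
\[
\big|\lambda_j\reg^\mu(y)-(\La_j(\mu)-\La_j^*)\big|\le10/n\qquad\text{for all }\mu.
\]
Apply Lemma~\ref{lem:target} with $\eta/5$ and multiply by $\lambda_j$. This gives
\[
\La_j(\mu_y)-\La_j^*\le\sup_\mu\big\{\eta U^\mu(m)-\La_j(\mu)+\La_j^*\big\}+\frac{CL}{\eta n}=\La_j^*-\La_{j-1}^*+\frac{CL}{\eta n}.
\]
By \eqref{eq:pigeon}, $\La_0(\mu_y)\le\La_j(\mu_y)\le L\eta\alpha+CL/(\eta n)\le C\eps_n(\alpha)$.
\end{proof}

\subsection*{Step 4: Actor's Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Condition on the critic's output. Let $\tilde D\in[0,1]$ be a rollout outcome of $\mu_y$. The means of $\tilde D$ and $(\tilde D-m)^2$ are within $2/n$ of $V(\mu_y)$ and $U^{\mu_y}(m)$. Both variables have variance at most $\E(\tilde D-m)^2$. Apply Bernstein's inequality with a union bound over targets and $m\in\{0,1/n,\dots,1\}$. With probability at least $1-\delta/2$,
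\begin{equation}\label{eq:bern}
|\hat V-V(\mu)|+|\hat U(m)-U^\mu(m)|\le C\big(\sqrt{LU^\mu(m)/n}+L/n\big)
\end{equation}
for all these $m$ and all $\mu=\mu_y$. By concavity, \eqref{eq:bern} extends to all mixtures, with the estimates mixed accordingly. Its right side is at most $C\eps_n(\alpha)$ whenever $U^\mu(m)\le C(\alpha+L^2/n)$.

Let $\mu^\circ$ be feasible for \eqref{eq:problem}, and take $\bar\mu$ and $m$ from Lemma~\ref{lem:mix}. Rounding $m$ to the grid changes $U^{\bar\mu}(m)$ by at most $2/n$. So, for large $C_0$, $\bar\mu$ is feasible for \eqref{eq:actor} and has estimated mean at least $V(\mu^\circ)-C\eps_n(\alpha)$.

Let $(\hat\mu_\alpha,\hat m)$ solve \eqref{eq:actor}, and write $U=U^{\hat\mu_\alpha}(\hat m)$. By \eqref{eq:bern},
\[
U\le\alpha+C\eps_n(\alpha)+C\sqrt{LU/n}.
\]
This gives first $U\le C(\alpha+L^2/n)$, and then $\Lambda(\hat\mu_\alpha)\le U\le\alpha+C\eps_n(\alpha)$. Optimality in \eqref{eq:actor} and \eqref{eq:bern} give $V(\hat\mu_\alpha)\ge V(\mu^\circ)-C\eps_n(\alpha)$. Neither good event depends on $\alpha$ or $\mu^\circ$, so we may take the supremum over $\mu^\circ$ for every $\alpha$ at once.
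\end{proof}

\section{Convergence Analysis of the Average Reward Algorithm}\label{sec:avgproof}

\begin{theorem}\label{thm:avg}
Under (A1) and (A2), all conclusions of Theorem~\ref{thm:disc} hold for the algorithm of Section~\ref{sec:avgalg}. Its output is a mixture of at most two deterministic stationary policies.
\end{theorem}

\begin{proof}
The sample count follows from $(b+J)h=2nH$. Step 1 holds for all targets by a union bound.

In Step 2, both $F$ and $\inf_\mu U^\mu(y)$ can be computed over stationary policies. So Lemma~\ref{lem:avg} gives \eqref{eq:Greg} for these policies. The supremum in Proposition~\ref{prop:critic} is at most $\sup_\mu\langle\theta\sigma^2-\Delta\rangle^\mu_{x^0}$. This is the optimal value of an ordinary discounted MDP, so it is attained by a deterministic stationary policy. For that policy, Lemma~\ref{lem:avg} gives the bound $3\Theta/16$ as before. Hence Lemma~\ref{lem:target} holds.

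Steps 3 and 4 use only Lemma~\ref{lem:target}, affinity under mixtures, and the bound $2/n$ on the rollout bias. They apply unchanged.
\end{proof}

Both algorithms request a predetermined number of samples at each anchor. This lets us dispense with the simulator.

\begin{corollary}[One trajectory]
In the setting of Theorem~\ref{thm:disc} or \ref{thm:avg}, suppose that uniformly random actions induce an irreducible chain. Let $p_{\min}$ be the least stationary frequency of an anchor. From the first $T$ steps of one such trajectory, one can compute policies with the following property. Almost surely, for all large $T$ and all feasible $\alpha\in[0,1]$, their suboptimality and constraint violation are at most
\[
\tO\Big(\sqrt{\frac{\alpha H}{p_{\min}T}}+\frac H{p_{\min}T}\Big).
\]
\end{corollary}

\begin{proof}
Generate the trajectory from independent i.i.d.\ lists, one per state-action pair, by reading the next entry at each visit. For $j\ge2$, run the algorithm with $n=2^j$ and $\delta=2^{-j}$ as soon as enough entries have been read at every anchor. Report the latest run. By the Borel--Cantelli lemma, only finitely many runs fail. By the ergodic theorem, every anchor has at least $p_{\min}T/2$ visits for large $T$. So the latest run has $n\ge p_{\min}T/H$ up to logarithmic factors.
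\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The construction embeds many bandit problems in one MDP, as is usual for such bounds \cite{DB}. We arrange that the best policy has variance at most $\alpha$, even when $\alpha=0$.

\begin{theorem}\label{thm:lower}
Let $|\X|\ge3$, $|\A|\ge2$, $H\ge4$, $\alpha\in[0,1/4]$ and $0<\eps\le1/400$. In either setting, suppose an algorithm draws at most $N$ samples, possibly adaptively. Suppose that on every feasible instance with these parameters it returns, with probability at least $9/10$, an admissible $\hat\mu$ with $V(\hat\mu)\ge V^*(\alpha)-\eps$. Then
\[
N\ge C^{-1}|\X||\A|H(\alpha+\eps)/\eps^2.
\]
\end{theorem}

\begin{proof}
First consider discounting with $\gamma\ge1/2$. Besides $x^0$, there are $k=|\X|-2$ working states and an absorbing failure state. The reward is $0$ in the failure state and $1$ elsewhere. From $x^0$ the process moves to a uniformly chosen working state. At working state $i$, one action $a_i^*$ leads to failure with probability $p_0=(1-\gamma)\alpha$. The others do so with probability $p_1=(1-\gamma)(\alpha+160\eps)\le1-\gamma$. Absent failure, the state stays at $i$.

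The policy that plays $a_i^*$ maximizes the mean, and its normalized value at $i$ is $1/(1+\gamma\alpha)$. It is feasible, since $\Lambda\le\E(1-D)^2\le1-V\le\alpha$.

For any policy, run it at $i$ with failures suppressed, and let $f_{i,a}=(1-\gamma^2)\sum_t\gamma^{2t}\Pr(a_t=a)$, with time counted from arrival at $i$. These weights sum to one over $a$ and do not depend on the instance. A wrong action has gap $\gamma(p_1-p_0)/(1+\gamma\alpha)\ge40(1-\gamma)\eps$. Any $t$ actions are survived with probability at least $\gamma^t$. Summing the gaps,
\[
V^*(\alpha)-V(\mu)\ge10\eps\cdot\frac1k\sum_i(1-f_{i,a_i^*}).
\]
Draw the $a_i^*$ independently and uniformly. The assumed guarantee implies that the output satisfies $k^{-1}\sum_i\E(1-f_{i,a_i^*})\le1/5$.

For each $i$, modify the algorithm so that it stops, with uniform weights $f_{i,\cdot}$, if it requests more than $20N/k$ samples at $i$. In any run this affects at most $k/20$ indices. So for some $i$, the modified algorithm has $\E(1-f_{i,a_i^*})\le1/4$. Fix this $i$.

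Let $t=400N/(k|\A|)$. Let $X_a=1-f_{i,a}$ if $(i,a)$ is sampled at most $t$ times, and $X_a=0$ otherwise. At most $|\A|/20$ actions exceed $t$ samples, so the average of $X_a$ over $a$ is always at least $1/2-1/20$. In particular this holds in the null model, where all actions at $i$ fail with probability $p_1$.

The model with $a_i^*=a$ differs from the null model only at $(i,a)$, and $X_a$ depends only on the first $\lfloor t\rfloor$ samples there. The two laws of these samples must therefore be at total variation distance at least $9/20-1/4=1/5$. Pinsker's inequality gives
\[
\frac2{25}\le t\,\mathrm{KL}(p_0\|p_1)\le\frac{t(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{2t(1-\gamma)(160\eps)^2}{\alpha+160\eps}.
\]
This is the claimed bound.

For average reward, take $\gamma=1-2/H$ and add a restart at $x^0$ with probability $1-\gamma$ at every step. Then (A2) holds, because $\|P_\mu^t(x,\cdot)-d^\mu\|_1\le2\gamma^t$. The average reward of each admissible policy equals its normalized discounted value in the original instance. Rewards lie in $\{0,1\}$, so the best policy again has $\Lambda\le1-V\le\alpha$. One sample of the original instance simulates one sample of the new one, so the lower bound carries over.
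\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Up to logarithmic factors, solving the variance-constrained problem globally to tolerance $\eps$ takes $|\X||\A|H(\alpha+\eps)/\eps^2$ samples under either criterion. Neither nonconvexity nor the need for memory increases the minimax rate, and a tight constraint lowers it.

Several questions remain. Our constants and logarithms are far from optimized. We do not treat approximate features, online regret, or weakly communicating average reward models. Finally, Proposition~\ref{prop:critic} holds for any finite memory, so it may also yield sharp rates for other static criteria such as conditional value-at-risk.

\end{document}
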